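# Learning Decision Trees With Random Leaf Classes From an Almost Linear Data Stream Under Balanced Product Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*— A hybrid one-pass method for learning decision trees is proposed. Statistics derived from the Gini index nominate nodes, and the misclassification error selects a tree among them. There are two classes and $D$ independent binary attributes whose probabilities are bounded away from 0 and 1. The concept is an arbitrary tree with $s$ leaves whose values are independent and have variance at least $\nu$. One example is any labeling in which each leaf class is flipped with probability 1%. For fixed $\varepsilon,\nu,\alpha>0$, the method reads $O(s^{1+\alpha}\log D)$ elements, runs in polynomial time, and returns a tree with at most $s$ leaves and expected excess error at most $\varepsilon$. Order $s$ elements are necessary. The exponent of $D$ in the running time is $O(\log(1/\nu)+\log\log(1/\varepsilon))$, which is of optimal order for statistical query algorithms. In the same model, trees that always split on the attribute of highest gain can need $\exp(\Omega(s^{1/4}))$ leaves.**

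***Index Terms*— Data stream, decision trees, hybrid criterion, sample complexity, smoothed analysis.**

## I. Introduction

### A. Motivation and Results

Rutkowski, Jaworski, Pietruczuk, and Duda [1] observed that two impurity measures complement each other in online trees. The misclassification error justifies a split after few elements, but it soon stops finding splits. The Gini index keeps finding splits, but more slowly. Their hybrid algorithm splits whenever either criterion allows it. They tested it on concepts made by building a tree and then drawing the classes of its leaves at random.

The guarantee sought in [1] is local: each node should receive the attribute that an infinite stream would choose. The experiments address a more basic question: how many elements are needed before the tree is accurate? A learner that already knows the tree needs about one element per leaf, just to see the classes. Can an efficient learner that knows nothing about the tree come close to this?

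This paper shows that it can, for every tree structure. Throughout, there are two classes, the stream is i.i.d., and the attributes are binary and independent, with probabilities bounded away from 0 and 1. The contributions are the following.

1) Theorem 1 covers every tree with at most $s$ leaves whose values are independent and have variance at least $\nu$. An adversary may choose the shape, the attributes, and the distribution of each leaf value. For fixed accuracy, $\nu$, and $\alpha>0$, an accurate tree with at most $s$ leaves is found in polynomial time from $O(s^{1+\alpha}\log D)$ elements.

2) Theorem 2 shows that the exponent of $s$ in the stream length cannot be below 1. It also shows that the exponent of $D$ in the running time has the optimal order for statistical query algorithms.

3) Theorem 3 shows that the local guarantee cannot give such a result. A tree that always splits on the truly best attribute can require exponentially many leaves, whichever concave impurity measures are combined.

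These are complexity results. The polynomial time and memory bounds are large, and no claim of practical speed is made.

### B. Background of the Problem

Online trees with statistical splitting criteria, and the random concepts used in [1], go back to Domingos and Hulten [2]. Later work corrected the statistical tests [3], [4]. Those tests govern individual splits and do not bound the stream length needed to learn a tree concept.

For arbitrary trees and constant accuracy, the best known running time from random examples is $D^{O(\log s)}$, even for uniform attributes [5], [6]. The faster algorithm of [7] needs membership queries. Two polynomial-time results are closest to the present one.

- Jackson and Servedio [8] learn trees of logarithmic depth whose structure and classes are both random.
- Kalai and Teng [9] learn arbitrary trees when the attribute probabilities are randomly perturbed. Their hypothesis is not a tree, and the uniform distribution is not covered.

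Both have polynomial sample bounds. Theorem 1 needs no randomness in the structure or in the attribute probabilities, and its sample bound is almost linear. In one respect [8] is stronger: it reaches inverse-polynomial failure probability in polynomial time. At that accuracy, and for fixed $\nu$ and $\alpha$, Theorem 1 gives time $(sD)^{O(\log\log s)}$.

Several ingredients are borrowed. Growing sets of attributes one at a time, and counting them by Parseval's identity, follows [9]. Keeping alternative splits is the idea of option trees [10], and the final dynamic program is that of [6]. Lemma 4 is a quantitative relative of the theorem of Chen and Moitra [11] that moments of logarithmic order determine a mixture of subcubes. The lower bounds use the parity argument of [12] and a construction from [13].

The proof adds two ideas. First, interactions are tested in short blocks, each conditioned on the preceding blocks. This makes the stream length almost linear. Second, discrete leaf classes can cancel exactly. A triangular system of low-order tests makes simultaneous cancellation doubly exponentially unlikely in the order of the tests.

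Section II states the main theorem and analyzes the criterion. Section III gives the algorithm and completes the proof. Section IV contains the lower bounds, and Section V concludes.

## II. New Criterion Based on Interactions of Attributes

### A. Main Result

Fix $c\in(0,1/2]$. All constants, including those in $O(\cdot)$, depend only on $c$. The stream consists of independent copies of $(x,y)\in\{0,1\}^D\times\{-1,1\}$, under the following conditions.

(i) The attributes are independent, and $p_i=P(x_i=1)\in[c,1-c]$. The $p_i$ are unknown.

(ii) There is a tree $T$ with at most $s$ leaves such that $f(x):=E[y\mid x]$ equals $\mu_\ell$ when $x$ reaches leaf $\ell$. The values $\mu_\ell\in[-1,1]$ are drawn once, after $T$ is fixed and before the stream starts. They are independent, and each has variance at least $\nu$.

Without loss of generality, no attribute occurs twice on a path. Fair random classes give $\nu=1$. An arbitrary labeling in which each leaf is flipped with probability $q$ gives $\nu=4q(1-q)$. Values $|\mu_\ell|<1$ describe label noise. The *excess error* of a classifier is its misclassification probability minus that of $\operatorname{sign}f$.

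*Theorem 1:* There are a constant $C$ and a one-pass algorithm with the following property. The algorithm receives $s,D\ge3$, $\nu,\alpha\in(0,1]$, and $\varepsilon\in(0,1/16]$. It reads at most

$$s^{1+\alpha}\left(\frac{\ln s}{\varepsilon\nu}\right)^{C}\ln D \tag{1}$$

elements and uses time and memory at most

$$\left(\frac{s}{\varepsilon\nu}\right)^{C/\alpha}\left(\frac{D}{\varepsilon\nu}\right)^{C\kappa},\qquad \kappa=\log_2\frac{2\ln(1/\varepsilon)}{\nu}. \tag{2}$$

It returns a tree with at most $s$ leaves. Under (i) and (ii), the excess error of this tree, averaged over the leaf values and the stream, is at most $\varepsilon$.

It suffices to obtain excess error $O(\varepsilon)$ and then rescale $\varepsilon$. The proof uses the parameters

$$m=\left\lceil\frac{160}{\nu}\ln\frac1{\varepsilon\nu}\right\rceil,\qquad k=1+\lceil\log_{3/2}m\rceil,\qquad h=\left\lceil\frac1c\ln\frac m\varepsilon\right\rceil,$$

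$$\theta=\frac{\varepsilon^2}{2^km^3}\left(\frac c2\right)^{3h},\qquad d=\left\lceil\frac1c\ln\frac s\varepsilon\right\rceil,\qquad b=\left\lceil\frac{\alpha\ln s}{10\ln(1/c)}+C_0\ln\frac d{\varepsilon\nu}\right\rceil.$$

Here $d$ is the depth explored, $b$ is the block length, and $k=O(\kappa)$ is the number of attributes of lookahead. Since $k$, $h$, and $\ln(1/\theta)$ are $O(\ln(1/(\varepsilon\nu)))$, the constant $C_0$ can be chosen so that

$$b\ge\max(k,h),\qquad c^{-k}me^{-cb}\le\theta/8,\qquad (d+1)e^{-cb/2}\le\varepsilon\sqrt\nu. \tag{3}$$

Note that $(d+1)/b=O(1/\alpha)$. Finally, put

$$\Lambda=\ln\frac{3(d+2)(2D+1)^{d+1+k}}{\varepsilon},\qquad n_0=\left\lceil\frac{600\,\Lambda\,s}{\varepsilon\nu\,c^{10b}}\right\rceil. \tag{4}$$

### B. The Criterion

A *cell* $u$ is an assignment of values to some attributes. The nodes of $T$ are cells. Write $P(u)$ for the probability of $u$, $\bar f(u)=E[y\mid u]$ for its mean, and $uz$ for its extension by a further assignment $z$. Fixing $j$ further attributes multiplies the probability by a factor between $c^j$ and $e^{-cj}$.

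For a set $S$ of attributes not fixed by $u$, define the *contrast*

$$\Delta_u(S)=\sum_{z\in\{0,1\}^S}(-1)^{\sum_i z_i}\,\bar f(uz).$$

Expand $f$ on $u$ in the orthonormal basis of products of standardized attributes. The coefficient of $S$ is $\pm\Delta_u(S)\prod_{i\in S}\sqrt{p_i(1-p_i)}$. Hence the Gini gain from splitting $u$ on all attributes of $S$ equals

$$\frac12\sum_{\emptyset\ne R\subseteq S}\Delta_u(R)^2\prod_{i\in R}p_i(1-p_i).$$

Thus $\Delta_u(S)$ measures the part of the gain that requires every attribute of $S$. Parseval's identity also gives

$$\sum_S c^{2|S|}\Delta_u(S)^2\le1. \tag{5}$$

On functions $g$ of one attribute $x_i$, consider the average $\mathsf A$, the difference $\mathsf Bg=g(0)-g(1)$, and the evaluations $\mathsf E_0,\mathsf E_1$. They satisfy $\mathsf E_0=\mathsf A+p_i\mathsf B$ and $\mathsf E_1=\mathsf A-(1-p_i)\mathsf B$. Let $r$ fix at most $k$ attributes outside $u$ and $S$. Expanding its evaluations yields

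$$|\Delta_{ur}(S)|\le2^k\max_R|\Delta_u(S\cup R)|, \tag{6}$$

where $R$ ranges over subsets of the attributes of $r$.

The algorithm first reads $d+2$ segments of $n_0$ elements each. Within a segment, let $n(w)$ count the elements in cell $w$. Let $\hat\Delta_u(S)$ be the contrast of the empirical means, and put

$$\rho_u(S)=\sum_{z\in\{0,1\}^S}\sqrt{\frac{2\Lambda}{n(uz)}}.$$

If one of these cells is empty, set $\hat\Delta_u(S)=0$ and $\rho_u(S)=\infty$. A set $S$ *passes at* $u$ if

$$|\hat\Delta_u(S\cup R)|>2\rho_u(S\cup R)\quad\text{for some }R\text{ with }|R|\le k. \tag{7}$$

*Lemma 1:* For any leaf values, there is an event $\mathcal E$ of probability at least $1-\varepsilon$ on which the following holds in all $d+2$ segments. Whenever $u$ and $S$ together involve at most $d+1+k$ attributes,

$$|\hat\Delta_u(S)-\Delta_u(S)|\le\rho_u(S). \tag{8}$$

If also $P(u)\ge\varepsilon/s$ and $|S|\le2b$, then

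$$\rho_u(S)\le2^{|S|+1}\sqrt{\frac{\Lambda}{n_0P(u)c^{|S|}}}. \tag{9}$$

*Proof:* Fix a segment and a cell $w$. By Hoeffding's inequality, conditionally on $n(w)$, the empirical mean differs from $\bar f(w)$ by more than $\sqrt{2\Lambda/n(w)}$ with probability at most $2e^{-\Lambda}$.

If $n_0P(w)\ge8\Lambda$, the Chernoff bound gives $n(w)\ge n_0P(w)/2$ except with probability $e^{-\Lambda}$. By (4), this applies to every cell occurring in (9). A union bound over the segments and at most $(2D+1)^{d+1+k}$ cells completes the proof. ∎

### C. Nodes With Many Leaves Below Them

For a node $v$ of $T$, let $N(v)$ be the number of leaves of its subtree. Cut this subtree at relative depth $b$. Call the leaves of the cut subtree the *pieces* of $v$, and let $M(v)\le N(v)$ be their number. The node is *large* if $M(v)\ge m$ and *small* otherwise. In particular, the leaves of $T$ are small.

Let $v$ be large, at depth $j$. Its *anchor* $u$ is the node on its path at depth $b\lfloor j/b\rfloor$. Let $S_v$ consist of the attributes tested from $u$ to $v$ inclusive, so $1\le|S_v|\le b$. Put

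$$\lambda_v=\frac{c^b}{4}\sqrt{\frac{\nu}{N(v)}}.$$

Call $v$ *visible* if $|\Delta_u(S_v\cup R)|\ge2^{-k}\lambda_v$ for some $R$ with $|R|\le k$.

We use the Kolmogorov–Rogozin inequality [14]. Fix a length, and let $Q(X)$ be the supremum of $P(X\in I)$ over closed intervals $I$ of that length. For independent $X_j$ and an absolute constant $C_1$,

$$Q\Big(\sum_jX_j\Big)\le C_1\Big(\sum_j\big(1-Q(X_j)\big)\Big)^{-1/2}. \tag{10}$$

*Lemma 2:* A large node $v$ is invisible with probability at most

$$\min\left\{(\varepsilon\nu)^2,\ O\big((\nu M(v))^{-1/2}\big)\right\}.$$

*Proof:* *Step 1: one piece.* The mean of a piece is $X=\sum_\ell w_\ell\mu_\ell$, where at most $N(v)$ nonnegative weights sum to 1. Let $Y=X-X'$, with $X'$ an independent copy, and let $\sigma^2=EY^2$. Then

$$\sigma^2\ge2\nu\sum_\ell w_\ell^2\ge\frac{2\nu}{N(v)},\qquad EY^4\le3\sigma^4+4\sigma^2\max_\ell w_\ell^2\le\frac{5\sigma^4}{\nu}.$$

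The Paley–Zygmund inequality gives $P(Y^2\ge\sigma^2/2)\ge\nu/20$. If a closed interval $I$ has length at most $\frac12\sqrt{\nu/N(v)}$, it follows that $P(X\in I)^2\le1-\nu/20$. Therefore

$$P(X\in I)\le1-\nu/40. \tag{11}$$

*Step 2: the second bound.* Each piece $w$ of $v$ fixes all attributes of $S_v$, so it meets exactly one of the cells that define $\Delta_u(S_v)$. Its leaves contribute $\pm a\bar f(w)$ to this contrast, where $a\ge c^b$ is deterministic. Condition on the leaves outside the subtree of $v$. Apply (10) and (11) to the $M(v)$ independent contributions, with length $2\lambda_v$. This gives

$$P\big(|\Delta_u(S_v)|\le\lambda_v\big)=O\big((\nu M(v))^{-1/2}\big).$$

*Step 3: the first bound.* Some child $v'$ of $v$ has at least $t=\lceil m/2\rceil$ pieces in its subtree. Select $t$ of them and descend from $v'$ toward the selected pieces. Whenever both sides contain selected pieces, take a side containing at most half of them and record its attribute value.

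The descent ends at a piece $w_1$. The recorded assignment $r_1$ fixes at most $\log_2t\le k$ attributes, all outside $u$ and $S_v$. It is part of the path to $w_1$ and contradicts every other selected piece. Remove $w_1$ and repeat. We obtain pairs $(w_j,r_j)$, $j=1,\dots,t$, such that $r_j$ is part of the path to $w_j$ and contradicts $w_{j+1},\dots,w_t$.

Put $L_j=\Delta_{ur_j}(S_v)$. The leaves of the later pieces do not contribute to $L_j$. The leaves of $w_j$ contribute $\pm P(w_j\mid v'r_j)\bar f(w_j)$, and this conditional probability is at least $c^b$.

Reveal first the leaf values outside the selected pieces, and then those in $w_1,\dots,w_t$ in order. By (11), at stage $j$ the event $|L_j|\le\lambda_v$ has conditional probability at most $1-\nu/40$. All $t$ events therefore occur with probability at most $e^{-\nu m/80}\le(\varepsilon\nu)^2$. If one of them fails, $v$ is visible by (6). ∎

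A union bound over $d$ levels using only the first estimate would force $k$ to grow with $s$. The next lemma avoids this.

*Lemma 3:* Over the leaf values and a random $x$, the probability that the path of $x$ contains a large invisible node of depth at most $d$ is $O(\varepsilon)$.

*Proof:* Put $X_1=e^{c(b-1)}/2$. For $1\le X\le X_1$, let $t=\lceil c^{-1}\ln(2X)\rceil\le b$. A node with $M(v)\le X$ has at most $X$ descendants at relative depth $t$. A path through $v$ reaches one of them with probability at most $Xe^{-ct}\le1/2$. Repeating this argument after each such continuation shows that the expected number of nodes with $M(v)\le X$ on the path is at most $2t=O(\ln 2X)$.

The path is independent of the leaf values, so we can sum the bounds of Lemma 2 along it. Put $X_0=(\varepsilon\nu)^{-4}$.

- Large nodes with $M(v)\le\min(X_0,X_1)$ contribute $O(\ln X_0)(\varepsilon\nu)^2=O(\varepsilon)$.
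- Nodes with $2^iX_0<M(v)\le\min(2^{i+1}X_0,X_1)$ contribute $O(i+\ln X_0)2^{-i/2}\varepsilon^2\nu^{3/2}$. The sum over $i\ge0$ is $O(\varepsilon)$.
- At most $d+1$ remaining nodes have depth at most $d$. They have $M(v)>X_1$ and contribute $O((d+1)e^{-cb/2}/\sqrt\nu)$, which is $O(\varepsilon)$ by (3). ∎

### D. Nodes With Few Leaves Below Them

Small subtrees may contain too little randomness for Lemma 2. The following deterministic statement handles them. Write $\mathsf B_i$ for the difference in attribute $i$, and $\Delta^g$ for contrasts of a function $g$.

*Lemma 4:* Let $g$ be computed by a tree with fewer than $m$ leaves and values in $[-1,1]$. If $E|\mathsf B_ig|\ge\varepsilon/m$, then $|\Delta^g(S)|\ge\theta$ for some $S\ni i$ with $|S|\le k$.

*Proof:* The function $G=\mathsf B_ig$ is a linear combination of fewer than $m$ indicators of cells. The coefficients lie in $[-1,1]$, and none of these cells fixes $i$. Since $EG^2\ge\varepsilon^2/m^2$, one of the cells, say $w$, satisfies $|E[G\mathbf 1_w]|\ge\varepsilon^2/m^3$. As $|G|\le2$, we have $P(w)\ge\varepsilon^2/(2m^3)$, so $w$ fixes at most $3h$ attributes. Moreover, $|E[G\mid w]|\ge\varepsilon^2/m^3$.

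The value $E[G\mid w]$ is obtained by applying evaluations at the attributes of $w$ and averages elsewhere. We replace these evaluations one at a time. Let $\beta$ be the current absolute value, and consider the next attribute $j$.

If using $\mathsf A$ at $j$ leaves absolute value at least $c\beta/2$, use $\mathsf A$.

Otherwise, the two evaluations at $j$ give values of opposite signs, both of absolute value at least $c\beta/2$. This follows because the current evaluation has weight at least $c$ in the average. Hence each of $\mathsf E_0,\mathsf E_1,\mathsf B$ leaves absolute value at least $c\beta/2$. These operators annihilate, respectively, the cells with $x_j=1$, the cells with $x_j=0$, and the cells that do not fix $j$. Choose one that annihilates at least a third of the cells not annihilated by earlier such choices.

The value never becomes zero, so some cell always survives. The second case therefore occurs at most $\log_{3/2}m$ times. At the end, at most $k$ attributes, including $i$, are not averaged, and the absolute value is at least $\varepsilon^2m^{-3}(c/2)^{3h}$. Inequality (6) gives the claim. ∎

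## III. Hybrid Algorithm for Designing Decision Trees

The algorithm maintains a family $\mathcal F$ of cells, initially containing only the empty assignment. Each segment of the stream is used only to update class counts in cells that are specified before the segment begins.

1) *Nomination.* For $j=0,\dots,d$, read $n_0$ new elements. The current anchors are the cells $u\in\mathcal F$ that fix exactly $b\lfloor j/b\rfloor$ attributes. The empty set counts as accepted at every anchor. At each current anchor $u$, test every set $S$ obtained by adding one attribute to an accepted set of size $j-b\lfloor j/b\rfloor$. If $S$ passes (7), accept it at $u$ and add all cells $uz$, $z\in\{0,1\}^S$, to $\mathcal F$.

2) *Completion.* Read $n_0$ new elements. For every cell $w$ present after Step 1, let $J(w)$ be the union of all sets $S$ with $|S|\le k$ and $|\hat\Delta_w(S)|>\theta/2$. If $|J(w)|<m$, add to $\mathcal F$ all extensions of $w$ by at most $h$ attributes from $J(w)$.

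3) *Selection.* Read $n_1=\lceil s\ln D/\varepsilon^2\rceil$ new elements. Among trees with at most $s$ leaves and all nodes in $\mathcal F$, return one with the smallest misclassification error on these elements.

Step 3 is a dynamic program. For each cell and each allowed number of leaves, it compares making the cell a leaf with every split whose two children lie in $\mathcal F$, over all divisions of the allowed leaves.

Put $H=3^{2b}c^{-4b}n_0/(2\Lambda)$. If an anchor ever contributes more than $H$ cells in Step 1, the algorithm stops and returns a single leaf.

*Proof of Theorem 1:* *Resources.* The stream length is at most $(d+2)n_0+n_1$. Since $c^{-10b}\le s^\alpha(d/(\varepsilon\nu))^{O(1)}$, this is bounded by (1).

There are $\lceil(d+1)/b\rceil=O(1/\alpha)$ generations of anchors, and $H=(s/(\varepsilon\nu))^{O(1)}$. Step 1 therefore creates $(s/(\varepsilon\nu))^{O(1/\alpha)}$ cells. Each accepted set requires counts for at most $(D+1)^{k+1}2^{2b}$ cells. For each existing cell, Step 2 uses counts for at most $(2D+1)^k$ cells and adds at most $(2m+1)^h=(\varepsilon\nu)^{-O(\kappa)}$ cells. Updating the counts and running the dynamic program take time polynomial in these quantities and the stream length. This proves (2).

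*No early stop on $\mathcal E$.* By (7) and (8), a set accepted at $u$ is contained in a set $S'$ with $|S'|\le2b$ and

$$|\Delta_u(S')|>\rho_u(S')\ge\sqrt{2\Lambda/n_0}.$$

By (5), there are at most $c^{-4b}n_0/(2\Lambda)$ such sets $S'$. Each accounts for at most $3^{2b}$ cells, so the limit $H$ is not exceeded.

*Most of $T$ is nominated.* Call a node *regular* if $N(v)\le(s/\varepsilon)P(v)$. A regular node has $P(v)\ge\varepsilon/s$, and hence depth at most $d$. The irregular nodes with no irregular proper ancestor have disjoint subtrees. Their total probability is therefore at most $\sum_v\varepsilon N(v)/s\le\varepsilon$.

Let $v$ be regular, large, and visible, with anchor $u$ and witnessing set $R$. We have $P(u)\ge P(v)\ge\varepsilon N(v)/s$, $k\le b$, and $2\le1/c$. On $\mathcal E$, (4) and (9) give

$$3\rho_u(S_v\cup R)\le\frac{6\cdot2^{b+k}c^{4b}}{\sqrt{600}}\sqrt{\frac\nu{N(v)}}<2^{-k}\lambda_v.$$

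By (8), $S_v$ passes at $u$ whenever it is tested.

Cut each path of $T$ at its first node that is irregular, small, or large and invisible. Call the resulting tree $T'$. Induction on the depth shows that on $\mathcal E$ the set $S_v$ is tested and accepted for every internal node $v$ of $T'$. Thus all nodes of $T'$ belong to $\mathcal F$ after Step 1. By Lemma 3 and the bound on irregular nodes, the leaves of $T'$ that are not both regular and small have expected total probability $O(\varepsilon)$.

*Small subtrees are completed.* Let $v$ be a regular small leaf of $T'$, and work conditionally on $x\in v$. Cut the subtree of $T$ at $v$ at relative depth $b$, and give the newly created leaves the value 0. Let $g$ be the resulting function. It has $M(v)<m$ leaves, and $E|f-g|\le me^{-cb}$. For $|S|\le k$, (3) gives

$$|\Delta_v(S)-\Delta^g(S)|\le c^{-k}me^{-cb}\le\theta/8.$$

On $\mathcal E$, (9) also gives $\rho_v(S)\le c^{3b}\le e^{-cb}\le\theta/8$. Hence $\hat\Delta_v(S)$ is within $\theta/4$ of $\Delta^g(S)$.

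If $S$ contains an attribute not tested by $g$, then $\Delta^g(S)=0$. So $J(v)$ contains only attributes tested by $g$, and $|J(v)|<m$. By Lemma 4, $J(v)$ contains every $i$ with $E|\mathsf B_ig|\ge\varepsilon/m$.

Replace the attributes outside $J(v)$ by independent copies, one at a time. Fewer than $m$ of them affect $g$, and each changes it by at most $\varepsilon/m$ in expectation. Consequently, some fixed values of these attributes produce a tree $g'$ on $J(v)$ with $E|g-g'|\le\varepsilon$.

Cut $g'$ at depth $h$, again using the value 0, to obtain $g''$. This changes the function on a set of probability at most $me^{-ch}\le\varepsilon$. Since $b\ge h$, we get $E|f-g''|\le3\varepsilon$. The classifier $\operatorname{sign}g''$, with either class at zeros, therefore has conditional excess error at most $3\varepsilon$. It has at most $N(v)$ leaves, and Step 2 puts all its nodes in $\mathcal F$.

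*Selection.* Attach these classifiers to the regular small leaves of $T'$, and label the other leaves arbitrarily. On $\mathcal E$, the result has at most $s$ leaves and is a candidate in Step 3. Including the failure probability of $\mathcal E$, its expected excess error is $O(\varepsilon)$.

There are at most $(D+2)^{2s}$ labeled trees with at most $s$ leaves. By Hoeffding's inequality and a union bound, the largest difference between their empirical and true errors has expectation $O(\sqrt{s\ln D/n_1})=O(\varepsilon)$. The selected tree therefore has expected excess error $O(\varepsilon)$. ∎

## IV. Lower Bounds and Comparison With Greedy Trees

In this section the attributes are uniform and $\mu_\ell\in\{-1,1\}$, so error and excess error coincide.

### A. Optimality of the Exponents

A *statistical query* algorithm sees the data only through estimates of $E\varphi(x,y)$, for functions $|\varphi|\le1$ of its choice. It must succeed whenever the estimates are accurate to a tolerance $\tau$.

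The algorithm of Section III can be run in this way with $\tau=(\varepsilon\nu/s)^{O(1)}$. It uses only class frequencies in cells of probability at least $(\varepsilon\nu/s)^{O(1)}$. A sufficiently small tolerance of this form ensures (8), (9), and the accuracy required in Step 3.

*Theorem 2:*

(a) Let $s\le2^D$ be a power of 2. There is a tree with $s$ leaves and fair random classes on which every algorithm that reads $n$ elements has expected error at least $(1-n/s)/2$.

(b) Let $\varepsilon\le1/16$ and $r=\lfloor\kappa\rfloor-2$, and suppose $\binom Dr\ge16$. Suppose a statistical query algorithm has expected error at most $\varepsilon$ in all models satisfying (ii) with $s=2^r$. Then it needs at least $\tau^2\binom Dr/4$ queries.

*Proof:* (a) Take the complete tree on $\log_2s$ fixed attributes. With probability at least $1-n/s$, a new element falls into a leaf not yet seen. The class of that leaf is a fair coin independent of the data.

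(b) Choose $q\le1/2$ with $4q(1-q)=\nu$. Take the complete tree on $r$ attributes, label it by their parity, and flip each leaf with probability $q$. No leaf is flipped with probability

$$(1-q)^{2^r}\ge e^{-\nu2^r}\ge\sqrt\varepsilon\ge4\varepsilon.$$

So the algorithm has expected error at most $1/4$ on each of the $K=\binom Dr$ parities.

Write a query as $\varphi_0(x)+y\varphi_1(x)$, and answer $E\varphi_0$ whenever this is permitted. Fix the algorithm's random choices, and consider the run in which all of its at most $Z$ queries receive this answer. By Parseval's identity, this run is invalid for at most $Z/\tau^2$ parities. Its output has average absolute correlation at most $K^{-1/2}$ with the parities. Averaging over the parities and the random choices gives

$$\frac14\ge\frac12\left(1-\frac Z{\tau^2K}-\frac1{\sqrt K}\right).$$

Hence $Z\ge\tau^2K/4$. ∎

### B. Comparison With Single-Attribute Criteria

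Call a tree *greedy* if every split uses an attribute whose true gain is positive and maximal for some concave impurity measure. The measure may vary from node to node. The three algorithms of [1] are designed to produce such trees. The next theorem adapts the addressing construction of [13] to random leaf classes.

*Theorem 3:* For each integer $a\ge1$, put $A=2^a$. There is a labeled tree with $s=2A^4$ leaves with the following property as $a\to\infty$. If its leaf classes are flipped independently with probability $1/4$, then with probability $1-o(1)$ every greedy tree with at most $2^{A/2}$ leaves has error at least $1/2-o(1)$.

*Proof:* Use $a$ groups of four address attributes, together with $A$ memory attributes. The tree reads all address attributes. The parities of the groups select a memory attribute, which is then read and determines the class before flipping.

Let $w$ be a cell that fixes only memory attributes. Averaged over the flips, $\Delta_w(\{i\})$ equals $\pm1/A$ for a free memory attribute. It equals 0 for an address attribute, because fixing one such attribute leaves the address uniform.

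Each of these contrasts, and also $\bar f(w)$, is a linear form in the leaf classes whose squared coefficients sum to at most $4A^{-4}$. By Hoeffding's inequality, it deviates from its expectation by $1/(3A)$ or more with probability at most $2e^{-A^2/72}$. There are at most $3^A(A+4a+1)$ such forms, so with probability $1-o(1)$ none deviates that much.

On this event, every free memory attribute has a strictly larger absolute contrast than every address attribute. For a uniform binary attribute and a concave impurity measure, the gain is an even convex function of the contrast that vanishes at 0. It is therefore strictly increasing in the absolute contrast wherever it is positive. Hence a greedy tree tests only memory attributes in its first $A$ levels.

If the tree has at most $2^{A/2}$ leaves, an element reaches depth $A$ with probability at most $2^{-A/2}$. Outside this event, the prediction agrees with a function of the memory attributes. Given all memory attributes, the mean of $y$ is within $1/(3A)$ of half the average of $A$ independent fair signs. Its expected absolute value is thus $O(A^{-1/2})$, and every function of the memory attributes has error $1/2-O(A^{-1/2})$. ∎

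An online tree of the type used in [1] makes at most one split per element. If its splits are greedy, it needs $\exp(\Omega(s^{1/4}))$ elements to reach any fixed error below $1/2$ on these concepts. Theorem 1 needs $O(s^{1+\alpha})$ for any fixed $\alpha>0$.

## V. Conclusion

Under balanced product distributions, independent randomness in the leaf values is enough to make every decision tree efficiently learnable. At fixed accuracy and fixed leaf variance, a tree with at most $s$ leaves can be found in polynomial time from a stream of length almost linear in $s$. The two impurity measures of [1] play separate roles: interaction terms of the Gini gain find a polynomial family of candidate nodes, and the misclassification error chooses among whole trees.

Two questions remain open. The first is whether $s\cdot\mathrm{polylog}(s)\cdot\log D$ elements suffice in polynomial time, since the exponent in (2) grows as $1/\alpha$. The second is whether an almost linear bound holds for dependent attributes.
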